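# A Short Convergence Proof for Quantized Federated Learning via Variance Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han et al. based their design of energy-efficient wireless federated learning (FL) on a convergence bound that covers client scheduling, local updates and model quantization. This paper gives a short, self-contained proof of a stronger bound for the same range of learning rates. We split the gradient errors into their mean and their variance across clients. The mean affects the descent, the variance drives the clients apart, and one inequality controls both. The variance cancels when that inequality is summed over a round, so no client-drift lemma or recursion is needed. The proof also removes one term and a singular denominator from the original bound. One correction to the original statement is unavoidable: its quantization coefficient $L/2$ must be $L/\eta$, which we show is the smallest valid value.

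**Index Terms:** Federated learning, convergence analysis, model quantization, client scheduling.

## I. Introduction

In federated learning (FL) [1], clients train a common model on their own data, and a server periodically averages the results. A wireless uplink can serve only some clients in each round, with only a few bits per parameter. Resource allocation therefore needs a convergence bound in which the schedule and the quantization levels appear explicitly. Han et al. [2, Theorem 2] stated such a bound for smooth nonconvex losses and unequal dataset sizes, and built their energy minimization on it.

The main obstacle is client drift, since gradients are evaluated at local models that separate during a round. The argument in [2] has three tiers: a drift lemma, a theorem for one update, and a summation over updates and rounds. We show that the final bound can be reached directly.

As printed, that bound is false. Its quantization term has coefficient $L/2$, where $L$ is the smoothness constant. Combining [2, Eqs. (9) and (11)], as the proof there prescribes, gives $(2/\eta)(L/2)=L/\eta$, where $\eta$ is the learning rate. We prove the theorem with this coefficient and show that no smaller one is possible. Our comments refer to the arXiv version of [2]; we have not examined the later journal version.

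### A. Related Works

Analyses of local stochastic gradient descent usually follow a virtual average of the local models [3], [4]. The short nonconvex proof in [4] bounds the drift by assuming that stochastic gradients have bounded second moments everywhere. It treats full participation without quantization and does not give the constants of [2]. Under weaker assumptions, [5], [6] unroll the local updates and rearrange an inequality that has the drift on both sides, while [7] solves a recursion for the consensus distance.

Quantized uploads were analyzed in [8], and arbitrary participation in [9]. More recently, [10] treated uniform client sampling under a general noise model, with separate lemmas for the drift and for the gradient dissimilarity. These results concern different settings, and we know of no other proof of the bound in [2].

The closest arguments to ours are those of [4] and [5]. Our descent step is the standard one from the proof of [4, Theorem 1]. Unrolling the updates and absorbing a term after summation are also standard [5], [6], and [5, Lemma 2] bounds the variance of the local gradients by the drift. Our addition is to keep this variance and the mean gradient error in the same inequality. The scheduling term of [2] then pays for heterogeneity and partial participation together.

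### B. Contributions

- We prove the corrected main theorem of [2] from the mean–variance identity and one elementary inequality for the aggregation weights. No result on FL is invoked.
- The resulting bound is stronger. The gradient-dependent drift term and the denominator $1-2\eta^2\tau^2L^2$ disappear, and independence across clients is not needed.
- We show that the coefficient $L/\eta$ is optimal, and determine exactly for which learning rates the printed statement holds.

Section II describes the algorithm. Section III states and proves the bound, and Section IV concludes. Two short computations are given in the Appendix.

## II. Federated Learning with Quantized Uploads

### A. Learning Process

There are $U$ clients. Client $i$ has $D_i>0$ samples and a loss $F_i:\mathbb R^Z\to\mathbb R$. The global loss is $F=\sum_i w_iF_i$, where $w_i=D_i/\sum_jD_j$. Starting from a fixed model $\theta^0$, round $n=1,\dots,N$ proceeds as follows.

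*1) Scheduling:* The server chooses indicators $a_i^n\in\{0,1\}$, not all zero, and integer quantization levels $q_i^n\ge1$. Put $\mathcal U^n=\{i:a_i^n=1\}$ and $w_i^n=a_i^nw_i/\sum_ja_j^nw_j$. These weights sum to one, and $w_i\le w_i^n\le1$ for $i\in\mathcal U^n$. Sums weighted by $w_i^n$ run over $\mathcal U^n$.

*2) Local updating:* Each $i\in\mathcal U^n$ sets $\theta_i^{n,0}=\theta^{n-1}$ and computes

$$\theta_i^{n,m+1}=\theta_i^{n,m}-\eta\big(\nabla F_i(\theta_i^{n,m})+\zeta_i^{n,m}\big),\qquad m=0,\dots,\tau-1. \tag{1}$$

Here $\eta>0$, and $\zeta_i^{n,m}$ is the mini-batch gradient minus the full local gradient.

*3) Aggregation:* The server receives the quantized models and forms

$$\theta^n=\sum_iw_i^nQ(\theta_i^{n,\tau}). \tag{2}$$

### B. Stochastic Quantization

The quantizer of [2] is stochastic rounding, as in [11]. Let $\theta_i^{n,\max}=\|\theta_i^{n,\tau}\|_\infty$ and $h_i^n=\theta_i^{n,\max}/(2^{q_i^n}-1)$. Write a coordinate as $(u+p)h_i^n$ with $u\in\mathbb Z$ and $0\le p<1$. Using fresh randomness, $Q$ maps it to $(u+1)h_i^n$ with probability $p$ and to $uh_i^n$ otherwise. We set $Q(0)=0$.

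**Lemma 1.** *Given everything that precedes quantization, $Q(\theta_i^{n,\tau})-\theta_i^{n,\tau}$ has mean zero and second moment at most $Z(h_i^n)^2/4$.*

*Proof:* Each coordinate of the error is $h_i^n$ times a centered Bernoulli variable, whose variance is $p(1-p)\le1/4$. ∎

## III. Convergence Analysis

### A. Assumptions and Definitions

We work under the three assumptions of [2], in the form in which they are used there. The virtual global model is $\psi^{n,m}=\sum_iw_i^n\theta_i^{n,m}$, so that $\psi^{n,0}=\theta^{n-1}$.

**Assumption 1.** $\|\nabla F_i(\psi^{n,m})\|\le G_i^n$ for all $i,n,m$.

**Assumption 2.** Every $F_i$ is differentiable with an $L$-Lipschitz gradient, where $L>0$.

**Assumption 3.** For $i\in\mathcal U^n$, the noise $\zeta_i^{n,m}$ has mean zero given everything that precedes update $m$ of round $n$, and $\mathbb E\|\zeta_i^{n,m}\|^2\le(\sigma_i^n)^2$.

In [2], Assumption 1 is written at an undefined point $\theta^{n,m}$ and is applied at $\psi^{n,m}$ in both appendices; see also Remark 2.

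The decisions and the bounds $G_i^n,\sigma_i^n$ may be deterministic, or may depend on the information available when round $n$ starts. In the latter case, the second-moment bound in Assumption 3 is conditional on that information. We abbreviate

$$S_n=\mathbb E\sum_iw_i^n(\sigma_i^n)^2,\qquad B_n=\mathbb E\sum_{i=1}^U(1-a_i^nw_i)(G_i^n)^2,$$

$$H_n=\mathbb E\sum_iw_i^n(G_i^n)^2,\qquad R_n=\mathbb E\sum_iw_i^n\frac{Z(\theta_i^{n,\max})^2}{4(2^{q_i^n}-1)^2},$$

and take these quantities to be finite. Lipschitz gradients grow at most linearly, so all iterates are square integrable and all expectations below are finite.

**Definition 1.** For random vectors $y=(y_i)_{i\in\mathcal U^n}$ in a fixed round, put

$$\bar y=\sum_iw_i^ny_i,\qquad M(y)=\mathbb E\|\bar y\|^2,\qquad V(y)=\mathbb E\sum_iw_i^n\|y_i-\bar y\|^2.$$

The variance $V$ is a nonnegative quadratic form. It is unchanged when the same random vector is added to every $y_i$. Expanding the square gives

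$$M(y)+V(y)=\mathbb E\sum_iw_i^n\|y_i\|^2. \tag{3}$$

### B. Results

In this notation, [2, Theorem 2] asserts that $2\eta^2\tau^2L^2<1$ implies

$$\begin{aligned}\sum_{n=1}^N\sum_{m=0}^{\tau-1}\mathbb E\|\nabla F(\psi^{n,m})\|^2\le{}&\frac2\eta\mathbb E[F(\theta^0)-F(\theta^N)]+\sum_{n=1}^N\big(cR_n+\eta L\tau S_n+4\tau B_n\big)\\&+\eta^2L^2\sum_{n=1}^N\frac{(\tau^2-\tau)S_n+\frac23(2\tau^3-3\tau^2+\tau)H_n}{1-2\eta^2\tau^2L^2}.\end{aligned} \tag{4}$$

The printed coefficient is $c=L/2$, and the corrected one is $c=L/\eta$. The left side is printed with $n=0,\dots,N-1$; we number the rounds $1,\dots,N$, as the proof in [2] does.

We need one fact about the weights.

**Lemma 2.** *For any $v_1,\dots,v_U\in\mathbb R^Z$ and $v=\sum_{j=1}^Uw_jv_j$,*

$$\sum_iw_i^n\|v_i-v\|^2\le2\sum_{i=1}^U(1-a_i^nw_i)\|v_i\|^2. \tag{5}$$

*Proof:* See Appendix A. ∎

The left side of (5) contains both the squared bias of the scheduled clients and their variance. Keeping both leads to the main result.

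**Theorem 1.** *Under Assumptions 1–3, if $2\eta^2\tau^2L^2<1$, then*

$$\begin{aligned}\sum_{n=1}^N\sum_{m=0}^{\tau-1}\mathbb E\|\nabla F(\psi^{n,m})\|^2\le{}&\frac2\eta\mathbb E[F(\theta^0)-F(\theta^N)]\\&+\sum_{n=1}^N\Big(\frac L\eta R_n+\big[\eta L\tau+\eta^2L^2(\tau^2-\tau)\big]S_n+4\tau B_n\Big).\end{aligned} \tag{6}$$

*In particular, (4) holds with $c=L/\eta$.*

*Proof:* Fix $n$, and write $x_i^m=\theta_i^{n,m}$, $\psi^m=\psi^{n,m}$ and $\zeta_i^m=\zeta_i^{n,m}$. With $g^m=\nabla F(\psi^m)$ and the gradient error $e_i^m=\nabla F_i(x_i^m)-g^m$, the update (1) reads

$$x_i^{m+1}=x_i^m-\eta(g^m+e_i^m+\zeta_i^m). \tag{7}$$

*Step 1 (descent).* Assumption 2 gives $F(y+d)\le F(y)+\langle\nabla F(y),d\rangle+\frac L2\|d\|^2$. Apply this to the weighted average of (7). Since the noise is conditionally centered and $\eta L\le1$,

$$\begin{aligned}\frac2\eta\mathbb E[F(\psi^{m+1})-F(\psi^m)]&\le\mathbb E\big[\|g^m+\bar e^m\|^2-2\langle g^m,g^m+\bar e^m\rangle\big]+\eta LM(\zeta^m)\\&=-\mathbb E\|g^m\|^2+M(e^m)+\eta LM(\zeta^m).\end{aligned} \tag{8}$$

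*Step 2 (cancellation).* Split $e_i^m=[\nabla F_i(\psi^m)-g^m]+[\nabla F_i(x_i^m)-\nabla F_i(\psi^m)]$. Then

$$\begin{aligned}M(e^m)+V(e^m)&\overset{(a)}\le4B_n+2L^2V(x^m)\\&\overset{(b)}=4B_n+2\eta^2L^2V\Big(\sum_{t<m}e^t+\sum_{t<m}\zeta^t\Big)\\&\overset{(c)}\le4B_n+4\eta^2L^2\sum_{t<m}\big[mV(e^t)+V(\zeta^t)\big].\end{aligned} \tag{9}$$

Both inequalities use $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$. In (a) we also use (3), Lemma 2 with $v_i=\nabla F_i(\psi^m)$, and Assumptions 1 and 2. Equality (b) follows from (7), because $x_i^0$ and $g^t$ are common to all clients. In (c) we apply Cauchy–Schwarz to the first sum. The cross terms in the second sum vanish upon conditioning on the past of the later update.

Sum (9) over $m=0,\dots,\tau-1$. Each $V(e^t)$ has coefficient $1$ on the left, and at most $4\eta^2L^2\sum_{m<\tau}m\le2\eta^2L^2\tau^2<1$ on the right. These terms may therefore be dropped from both sides:

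$$\sum_{m<\tau}M(e^m)\le4\tau B_n+4\eta^2L^2\sum_{m<\tau}(\tau-1-m)V(\zeta^m). \tag{10}$$

*Step 3 (noise).* With $k=\tau-1-m$, the noise $\zeta^m$ contributes $\eta L[M(\zeta^m)+4\eta Lk\,V(\zeta^m)]$ to (8) and (10) together. By (3), $M(\zeta^m)+V(\zeta^m)\le S_n$. Since $\max\{1,4s\}\le1+4s^2$, the total contribution is at most

$$\eta LS_n\sum_{k=0}^{\tau-1}(1+4\eta^2L^2k^2)\le\big[\eta L\tau+\eta^2L^2(\tau^2-\tau)\big]S_n. \tag{11}$$

Here we used $\sum_{k<\tau}k^2\le\tau(\tau^2-\tau)/3$ and $\eta L\tau<1/\sqrt2<3/4$.

*Step 4 (quantization).* By (2), Lemma 1 and Jensen's inequality, $\theta^n-\psi^\tau$ is conditionally centered and $\mathbb E\|\theta^n-\psi^\tau\|^2\le R_n$. Smoothness gives

$$\frac2\eta\mathbb E[F(\theta^n)-F(\psi^\tau)]\le\frac L\eta R_n. \tag{12}$$

Sum (8) over $m$, add (12), and insert (10) and (11). The loss terms telescope to $\frac2\eta\mathbb E[F(\theta^n)-F(\theta^{n-1})]$, and summing over $n$ gives (6). Finally, (6) implies (4) with $c=L/\eta$, because the $H_n$ term is nonnegative and $0<1-2\eta^2\tau^2L^2\le1$. ∎

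The next result shows that the correction of $c$ is necessary.

**Theorem 2.** *Fix $\eta,L,\tau$ with $2\eta^2\tau^2L^2<1$. Inequality (4) holds for all instances satisfying Assumptions 1–3, in all dimensions, if and only if $c\ge L/\eta$.*

*Proof:* See Appendix B. ∎

Thus the printed statement is valid exactly when $\eta\ge2$, and in that range Theorem 1 implies it. The correction does not change the form of the optimization problem in [2], since it only rescales the threshold $\epsilon_2$ of the quantization constraint.

***Remark 1:*** *The drift lemma that we bypass is false as stated.* In our notation, [2, Lemma 2] claims

$$\mathbb E\sum_iw_i^n\|\theta_i^{n,m}-\psi^{n,0}\|^2\le\frac{\eta^2mS_n+2\eta^2m^2H_n}{1-2\eta^2m^2L^2}.$$

Take $U=N=Z=L=1$, $F(x)=-x^2/2$, $\theta^0=0$, $m=\tau=2$, and independent uniform signs as noise. Then $\sigma_1^1=1$ and $G_1^1=\eta(2+\eta)$ are valid bounds along the trajectory. The left side equals $\eta^2(2+2\eta+\eta^2)$, while the right side is $\eta^2(2+O(\eta^2))$. The claim therefore fails for small $\eta$. Its derivation neglects the correlation between noise and later gradients, which step (c) of (9) allows for.

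***Remark 2:*** *Theorem 1 also holds if, for scheduled clients, Assumption 1 is imposed at their own local models instead.* In Step 2, take $v_i=\nabla F_i(x_i^m)$ for $i\in\mathcal U^n$, keep the other $v_i$, and split $e_i^m=(v_i-v)+(v-g^m)$. Jensen's inequality and $w_i\le w_i^n$ on $\mathcal U^n$ give $\mathbb E\|v-g^m\|^2\le L^2V(x^m)$. Hence (9) is unchanged.

## IV. Conclusion

We have proved the convergence bound of Han et al., with its quantization coefficient corrected to the optimal value, on its full range of learning rates. Keeping the mean and the variance of the gradient errors in one inequality has replaced the drift analysis by a comparison of two coefficients, and has given a smaller bound. A natural next step is to use (6) in place of (4) when allocating wireless resources.

## Appendix

### A. Proof of Lemma 2

Since $v_i-v=(1-w_i)v_i-\sum_{j\ne i}w_jv_j$ and $\sum_{j\ne i}w_j\le1$, Cauchy–Schwarz gives

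$$\|v_i-v\|^2\le2(1-w_i)^2\|v_i\|^2+2\sum_{j\ne i}w_j\|v_j\|^2.$$

Average with the weights $w_i^n$. The coefficient of $2\|v_i\|^2$ becomes $w_i^n(1-w_i)^2+w_i(1-w_i^n)$. If $a_i^n=0$, this equals $w_i\le1$. If $a_i^n=1$, then $w_i\le w_i^n\le1$, so it is at most $(1-w_i)^2+w_i(1-w_i)=1-w_i$. ∎

### B. Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, take $U=N=1$, any level $q\ge1$, $h=1/(2^q-1)$, and

$$\theta^0=(1,h/2,\dots,h/2)\in\mathbb R^Z,\qquad F(\theta)=\frac L2\|\theta-\theta^0\|^2.$$

With exact gradients the local model never moves, so we may take $G_1^1=\sigma_1^1=0$. Quantization fixes the first coordinate and moves every other coordinate by exactly $h/2$. Hence $F(\theta^1)=L(Z-1)h^2/8$ and $R_1=Zh^2/4$, and (4) becomes

$$0\le\frac{h^2}4\Big(cZ-\frac L\eta(Z-1)\Big).$$

Letting $Z\to\infty$ gives $c\ge L/\eta$. ∎

For example, with $Z=2$, $L=\tau=q=1$ and $\eta=0.1$, the printed bound reads $0\le-9/4$. Every coefficient of $G_1^1$ in (4) vanishes in this case, so a larger gradient bound would not repair it.
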